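# Uniform Smoothness in Metric Duality and Norming Subspaces without Norm-Attaining Functionals

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — On construit un espace de Banach séparable ne contenant pas $\ell^1$ dont le dual possède un sous-espace fermé 1-normant où aucune forme non nulle n'atteint sa norme. On en déduit les limites d'un critère de lissité uniforme d'Azé et Penot.

ABSTRACT. — We construct a separable Banach space $X$, Gâteaux smooth and not containing $\ell^1$, with a closed 1-norming subspace $Y\subset X^*$ in which no nonzero functional attains its norm. Such a subspace also exists for every separable space with an octahedral norm. Hence a test of uniform smoothness by subgradients in $Y$, stated by Azé and Penot, fails even for squared norms. The test is valid when it is not vacuous and $X^*$ has the weak\* convex point of continuity property.

KEY-WORDS: Uniform smoothness, subdifferential, duality mapping, norming subspace, point of continuity.

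AMS Classification: 46B20, 46B10, 49J52.

## 1. Introduction

Azé and Penot [3] study uniformly smooth convex functions on a pair of Banach spaces $X,Y$, each of which norms the other. A function $f$ on $X$ then has two subdifferentials: the usual one $\partial f$, with values in $X^*$, and its trace $\partial_Yf$ on $Y$. For $\sigma(X,Y)$-lower semicontinuous $f$, they show that a Fréchet derivative always belongs to $Y$ [3, Corollary 3.6]. They also state that the Taylor estimate characterizing uniform smoothness need only be checked on $\partial_Yf$ [3, Theorem 3.8]. This passage from $\partial_Yf$ to $\partial f$ requires a supply of subgradients in $Y$. Our aim is to find how far such a supply can be guaranteed for continuous functions, and especially for norms.

Convex functions without subgradients, and convex sets without support points, are known outside Banach spaces ([4], [8], [17]). Here both spaces are complete and $\partial f(x)$ is never empty; the question is whether it ever meets $Y$. Closed infinite-dimensional spaces whose nonzero elements do not attain their norm were found in duals of spaces $C(K)$ and $L^1(\mu)$ in [1] (see also [5]). We need such a space to be 1-norming as well.

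This is impossible in an Asplund space, since every closed 1-norming subspace contains the Fréchet derivatives of the norm. One might expect the same whenever $X$ does not contain $\ell^1$, because $X^*$ then still has a smallest closed 1-norming subspace (Godefroy and Kalton [12]). Our main result disproves this. We obtain:

1. a separable Gâteaux smooth space not containing $\ell^1$, with a closed 1-norming subspace which contains no nonzero norm-attaining functional (Theorem 5.1);
2. such a subspace for each separable space with an octahedral norm, hence, after renorming, for each separable space containing $\ell^1$ (Theorem 5.2);
3. the validity of the test of [3] when $\partial_Yf\neq\emptyset$ and $X^*$ has the weak\* convex point of continuity property (Corollary 3.3).

In cases 1 and 2, half the squared norm passes the test with the modulus of a Hilbert space, but it is Fréchet differentiable only at $0$. We do not question the equivalences of [3] which involve the full subdifferentials.

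The main ingredient is a convex set built from square roots of measures on a tree. The sets of Argyros, Odell and Rosenthal [2] and of Ghoussoub, Maurey and Schachermayer [10], in which a new branch grows from every average, suggested what to look for. Square roots are used to separate singular measures, as in Kakutani [14]. We also borrow the interpolation method of Davis, Figiel, Johnson and Pełczyński [6] and the form of Read's norm on $c_0$ [16]. The results are collected in a table in Section 6.

## 2. Metric Duality and Restricted Subdifferentials

All spaces are real. Norms are denoted by $|\cdot|$ and the closed unit ball of $X$ by $B_X$. As in [3], Banach spaces $X\neq\{0\}$ and $Y$ are in *metric duality* if $Y$ is a closed subspace of $X^*$ which is 1-norming:
$$|x|=\sup\{\langle x,y\rangle: y\in B_Y\}\qquad(x\in X).$$
By the bipolar theorem, this holds iff $B_X$ is $\sigma(X,Y)$-closed. When $X$ is renormed, $Y$ receives the new dual norm.

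Let $\Gamma_Y(X)$ be the set of proper convex $\sigma(X,Y)$-l.s.c. functions on $X$. The conjugate $f^*$ is taken on $X^*$, and
$$\partial_\varepsilon f(x)=\{k\in X^*: f(x)+f^*(k)-\langle x,k\rangle\le\varepsilon\},\qquad \partial_Yf(x)=Y\cap\partial f(x),$$
where $\partial f=\partial_0f$. Multifunctions are identified with their graphs. Standard facts of convex analysis are taken from [15].

A *hypermodulus* is a nondecreasing $\eta:\mathbb R_+\to[0,+\infty]$ with $\eta(r)=o(r)$ at $0$. We keep the labels of [3] for the following assertions, the first of which defines *uniform smoothness*.

$(1)$ For some hypermodulus $\sigma$, all $x_0,x_1\in X$ and all $t\in\,]0,1[$,
$$(1-t)f(x_0)+tf(x_1)\le f((1-t)x_0+tx_1)+t(1-t)\sigma(|x_1-x_0|).$$

$(2_Y)$ For some hypermodulus $\eta$, all $(x,y)\in\partial_Yf$ and all $h\in X$,
$$f(x+h)\le f(x)+\langle h,y\rangle+\eta(|h|).$$

Their equivalence for $f\in\Gamma_Y(X)$ is part of the statement of [3, Theorem 3.8].

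LEMMA 2.1. — *Let $f\in\Gamma_Y(X)$, $(x,k)\in\partial f$ and $\varepsilon>0$. Every weak\* neighbourhood $U$ of $k$ meets $Y\cap\partial_\varepsilon f(x)$.*

*Proof.* — Let $g=f^*$ on $Y$ and $g=+\infty$ on $X^*\setminus Y$. The conjugate of $g$ on $X$ is $f$, so the epigraph of $f^*$ is the weak\* closure of that of $g$. The set
$$\{(a,s): a\in U,\ f(x)+s-\langle x,a\rangle<\varepsilon\}$$
is a neighbourhood of $(k,f^*(k))$. It therefore meets the epigraph of $g$. $\square$

DEFINITION 1. — *A pair $(X,Y)$ in metric duality is* without contact *if no nonzero element of $Y$ attains its supremum on $B_X$.*

Equivalently, the duality mapping $J=\partial(\frac12|\cdot|^2)$ satisfies $J(x)\cap Y=\emptyset$ for all $x\ne0$.

PROPOSITION 2.2. — *Let $(X,Y)$ be without contact. Then $f=\frac12|\cdot|^2$ belongs to $\Gamma_Y(X)$, one has $\partial_Yf=\{(0,0)\}$, and $(2_Y)$ holds with $\eta(r)=r^2/2$. However, $f$ is not Fréchet differentiable at any $x\neq0$, and $(1)$ fails.*

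*Proof.* — The relation $y\in\partial f(x)$ means $\langle x,y\rangle=|x|^2=|y|^2$, which gives the first assertions. If $f$ is Fréchet differentiable at $x$, the diameter of $\partial_\varepsilon f(x)$ tends to $0$ with $\varepsilon$, by Šmulyan's criterion. Lemma 2.1 then gives $f'(x)\in Y$, so $x=0$. Finally, $(1)$ would give $f(x+h)+f(x-h)-2f(x)=o(|h|)$, hence Fréchet differentiability everywhere. $\square$

LEMMA 2.3. — *If $X$ is separable and $(X,Y)$ is without contact, then $X$ has an equivalent Gâteaux smooth norm for which $(X,Y)$ is still in metric duality and without contact.*

*Proof.* — Take a compact operator $R:\ell^2\to X$ with dense range, and use $B_X+R(B_{\ell^2})$ as the new unit ball. It is $\sigma(X,Y)$-closed because its second summand is compact. The new dual norm $|k|+|R^*k|$ is strictly convex, so the new norm is Gâteaux smooth. A functional attaining its supremum on the sum also attains its supremum on $B_X$. $\square$

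## 3. Links with Points of Continuity

We first delimit the spaces in which an example can be found.

DEFINITION 2. — *The dual $X^*$ has the* weak\* convex point of continuity property *(C\*PCP) if each nonempty weak\* compact convex subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.*

Passing to the weak\* closure shows that the same is then true of every nonempty bounded convex set. The property holds when $X$ is Asplund [15], and also for the James tree space ([7], [9]).

For separable $X$, Deville, Godefroy, Hare and Zizler [7] proved that C\*PCP holds iff every continuous Gâteaux differentiable convex function is Fréchet differentiable on a dense set. For these functions and spaces, Theorem 3.2 below follows from their result.

We call $(x,k)\in\partial f$ *$\rho$-small* if $\operatorname{diam}(U\cap\partial_\varepsilon f(x))\le\rho$ for some $\varepsilon>0$ and some weak\* neighbourhood $U$ of $k$.

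LEMMA 3.1. — *Suppose $X^*$ has C\*PCP. Let $f$ be proper, convex and l.s.c., let $x\in\operatorname{Int}\operatorname{dom}f$ and let $k\in\partial f(x)$. For all $\varepsilon,r,\rho>0$ and every weak\* neighbourhood $U$ of $k$, there is a $\rho$-small pair $(x',k')$ with $|x'-x|\le r$ and $k'\in U\cap\partial_\varepsilon f(x)$.*

*Proof.* — After a translation and the subtraction of an affine function, we have $x=0$, $k=0$ and $f(0)=0$. Then $f\ge0$ and $f^*\ge0$. We may assume that $U$ is weak\* open and absolutely convex, and that $f$ is bounded on $2rB_X$.

Let $f_1=f$ on $rB_X$ and $f_1=+\infty$ elsewhere. Its conjugate is finite and Lipschitz, has bounded sublevel sets, vanishes at $0$, and satisfies
$$f_1^*(a+b)\le f^*(a)+r|b|.\tag{3.1}$$
Choose $\delta\in\,]0,\varepsilon]$ with $(\delta/r)B_{X^*}\subset\frac12U$. The set
$$V=\{z\in\tfrac12U: f_1^*(z)<\delta\}$$
is nonempty, bounded, convex and norm open. So there is a weak\* open set $O$ such that $O\cap V$ is nonempty and has diameter at most $\rho$.

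By the Brøndsted–Rockafellar theorem [4], the range of $\partial f_1$ is norm dense in $\operatorname{dom}f_1^*=X^*$. Pick $x'\in rB_X$ and $z\in O\cap V\cap\partial f_1(x')$. The sum rule gives $z=k'+b$ with $k'\in\partial f(x')$ and $\langle x',b\rangle=r|b|$. Thus
$$f^*(k')+r|b|=f_1^*(z)<\delta .$$
It follows that $k'\in\partial_\varepsilon f(0)$ and $b\in\frac12U$, whence $k'\in U$.

For $a\in\partial_{\varepsilon'}f(x')$ we have $f^*(a)\le f^*(k')+\varepsilon'+\langle x',a-k'\rangle$. Suppose that $\varepsilon'$ is small and that $a$ also lies in a small weak\* neighbourhood of $k'$. Then (3.1) shows that $a+b\in O\cap V$. Hence $(x',k')$ is $\rho$-small. $\square$

THEOREM 3.2. — *Let $(X,Y)$ be in metric duality and suppose $X^*$ has C\*PCP. For every $f\in\Gamma_Y(X)$, the points at which $\partial_Yf$ is nonempty are dense in $\operatorname{Int}\operatorname{dom}f$.*

*Proof.* — Let $x_0+rB_X\subset\operatorname{Int}\operatorname{dom}f$ and $k_0\in\partial f(x_0)$. Lemma 3.1 provides successively $2^{-n}$-small pairs $(x_n,k_n)$, $n\ge1$, with associated $U_n,\varepsilon_n$, such that
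$$|x_n-x_{n-1}|\le2^{-n}r,\qquad k_{n+1}\in U_n\cap\partial_{\varepsilon_n}f(x_n).$$
Then $|k_{n+1}-k_n|\le2^{-n}$, and $\operatorname{dist}(k_n,Y)\le2^{-n}$ by Lemma 2.1. So $(x_n,k_n)$ converges in norm to some $(x,k)\in\partial f$ with $k\in Y$ and $|x-x_0|\le r$. $\square$

COROLLARY 3.3. — *Under the same assumptions, $(X,Y)$ is not without contact. If $f\in\Gamma_Y(X)$ satisfies $(2_Y)$ and $\partial_Yf\ne\emptyset$, then $(1)$ holds with $\sigma=2\eta$.*

*Proof.* — For the first assertion, apply the theorem to the norm. For the second, we argue as in [3, Lemma 4.1 and Proposition 3.7].

Take $r>0$ with $\eta(r)<\infty$ and put $D=\operatorname{Int}\operatorname{dom}f$. By $(2_Y)$, $D$ contains the open ball of radius $r$ about each point of $\operatorname{dom}\partial_Yf$. Hence $D\neq\emptyset$, and Theorem 3.2 gives $D+\frac r2B_X\subset D$. So $D=X$ and $f$ is continuous.

Given $(x,y)\in\partial_Yf$, the function $e(h)=f(x+h)-f(x)-\langle h,y\rangle$ is convex and vanishes at $0$. Therefore
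$$(1-t)f(x-th)+tf(x+(1-t)h)-f(x)=(1-t)e(-th)+te((1-t)h)\le2t(1-t)\eta(|h|).$$
By density, the inequality between the extreme terms holds for all $x$. $\square$

## 4. Square Roots of Measures on a Tree

Let $\mathbb N=\{1,2,\dots\}$. Let $T_n=\mathbb N^n$ for $n\ge0$, $T=\bigcup_nT_n$ and $T^+=T\setminus\{\emptyset\}$. The immediate successors of $t\in T$ are written $tj$, $j\in\mathbb N$. A *subtree* is a nonempty subset of $T$ containing the initial segments of its elements.

Let $F$ be the space of finitely supported real functions on $T^+$. It is paired with $\mathbb R^{T^+}$ by $\langle x,\lambda\rangle=\sum_sx_s\lambda_s$.

For $\lambda\in[0,1]^{T^+}$ define
$$c_\emptyset(\lambda)=1,\qquad c_{tj}(\lambda)=\sqrt{c_t(\lambda)\,\lambda_{tj}},$$
and put
$$K=\Big\{\lambda\in[0,1]^{T^+}:\ \sum_j\lambda_{tj}\le c_t(\lambda)\ \text{ for all }t\in T\Big\}.$$
One may view $c_t$ as a capacity to be shared among the successors of $t$. The size of $\lambda\in\mathbb R^{T^+}$ at level $n$ is measured by
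$$N_n(\lambda)=\Big(\sum_{t\in T_n}\Big(\sum_j|\lambda_{tj}|\Big)^2\Big)^{1/2}.$$
Fix weights $w_t>0$ with $\sum_{t\in T}w_t=1$, and set
$$\Phi(\lambda)=\sum_tw_t\sum_j\lambda_{tj},\qquad\Psi(\lambda)=\sum_tw_tc_t(\lambda).$$
The linear form $\Phi$ is defined whenever $\sup_nN_n(\lambda)<\infty$, and $|\Phi(\lambda)|$ is at most this supremum.

LEMMA 4.1. — *The set $K$ is convex and compact for the product topology. For $\lambda\in K$:*

*(a) $N_n(\lambda)\le1$ for all $n$, and $\lambda1_S\in K$ for every subtree $S$;*

*(b) if $N_n(\lambda)\to0$, then $\Phi(\lambda)<\Psi(\lambda)$;*

*(c) there are $\lambda^m\in K\cap F$ with $\lambda^m\to\lambda$ pointwise and $\Phi(\lambda^m)\to\Psi(\lambda)$.*

*Proof.* — The geometric mean is concave and nondecreasing in each variable. By induction each $c_t$ is concave and continuous, so $K$ is convex and closed. On $K$ we have
$$\sum_jc_{tj}^2=c_t\sum_j\lambda_{tj}\le c_t^2.\tag{4.1}$$

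(a) By (4.1), $N_n(\lambda)^2\le\sum_{t\in T_n}c_t^2\le1$. Restriction to $S$ leaves $c_t$ unchanged for $t\in S$, and annihilates $\sum_j\lambda_{tj}$ for $t\notin S$.

(b) Clearly $\Phi(\lambda)\le\Psi(\lambda)$. Equality forces $\sum_j\lambda_{tj}=c_t$ for all $t$. Then (4.1) is an equality, and $N_n(\lambda)=1$ for all $n$.

(c) Let $S_m$ be the subtree of sequences of length at most $m$ with entries at most $m$. Let $\lambda^m=\lambda$ on $S_m\cap T^+$. For $t\in S_m$, give the successor of $t$ with last entry $m+1$ the value
$$c_t(\lambda)-\sum_{j:\,tj\in S_m}\lambda_{tj}.$$
Let all other coordinates be $0$. Then $\sum_j\lambda^m_{tj}$ equals $c_t(\lambda)=c_t(\lambda^m)$ for $t\in S_m$, and equals $0$ otherwise. So $\lambda^m\in K\cap F$ and $\Phi(\lambda^m)=\sum_{t\in S_m}w_tc_t(\lambda)$. $\square$

For $x\in F$ put
$$\beta_t(x)=\max_j|x_{tj}|,\qquad\theta_n(x)=\Big(\sum_{t\in T_n}\beta_t(x)^2\Big)^{1/2},$$
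$$\|x\|_1=\sum_n\theta_n(x),\qquad\|x\|_K=\max_{\lambda\in K}|\langle x,\lambda\rangle|.$$
Lemma 4.1(a) gives $\|x\|_K\le\|x\|_1$. Moreover $\|\cdot\|_K$ is a norm, since $K$ contains the indicator of the set of nonempty initial segments of any $s\in T^+$.

The next lemma is what keeps $\ell^1$ out of the construction.

LEMMA 4.2. — *Every sequence $(x^k)$ in $F$ with $\|x^k\|_1\le1$ has a subsequence converging pointwise on $K$.*

*Proof.* — *Representation by measures.* Let $\Omega=(\mathbb N\cup\{\infty\})^{\mathbb N}$, a zero-dimensional compact metrizable space. For $t\in T$, let $[t]$ be the set of sequences beginning with $t$, and choose $\omega_t\in[t]$. Let $M$ be the set of positive Borel measures on $\Omega$ of mass at most $1$. For $\mu\in M$ define
$$\lambda_{tj}(\mu)=\frac{\mu[tj]}{\sqrt{\mu[t]}}\qquad(0/0=0).$$
Then $N_n(\lambda(\mu))\le1$ for all $n$.

Each $\lambda\in K$ has this form. Indeed, consider the random sequence which, after reaching $t$ with $c_t>0$, continues with $j$ with probability $\lambda_{tj}/c_t$, and otherwise continues with $\infty$ forever. Its law $\mu$ satisfies $\mu[t]=c_t^2$, so $\lambda=\lambda(\mu)$.

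*An estimate.* Let $\mu,\mu'\in M$, $t\in T$ and $D=|\mu-\mu'|([t])$. We claim that
$$\sum_j|\lambda_{tj}(\mu)-\lambda_{tj}(\mu')|\le3\sqrt D.\tag{4.2}$$
Assume $A=\mu[t]\ge B=\mu'[t]$, so that $A-B\le D\le2A$. The case $B=0$ is clear. Otherwise the sum is at most
$$\frac D{\sqrt A}+B\Big(\frac1{\sqrt B}-\frac1{\sqrt A}\Big)\le\sqrt{2D}+\sqrt A-\sqrt B\le3\sqrt D.$$
By the Cauchy–Schwarz inequality on each level, (4.2) gives
$$|\langle x^k,\lambda(\mu)-\lambda(\mu')\rangle|\le3\,\|\mu-\mu'\|^{1/2},\tag{4.3}$$
where the norm is the total variation.

*Choice of the subsequence.* Write $\beta^k_t=\beta_t(x^k)$ and $\theta_n^k=\theta_n(x^k)$. The measures
$$\nu_k=\sum_{n:\,\theta_n^k>0}\ \sum_{t\in T_n}\frac{(\beta_t^k)^2}{\theta_n^k}\,\delta_{\omega_t}$$
belong to $M$. Pass to a subsequence such that $(\nu_k)$ converges weak\* to some $\nu$ and each coordinate of $x^k$ converges.

The set $\{\mu\in M:\mu\ll\nu\}$ is separable in total variation. By (4.3) and a diagonal argument, we may also assume that $\langle x^k,\lambda(\mu)\rangle$ converges for every $\mu$ in this set.

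*Convergence for every measure.* Let $\mu\in M$ have Lebesgue decomposition $\mu_a+\mu_s$ with respect to $\nu$. It suffices to show that
$$d_k=\langle x^k,\lambda(\mu)-\lambda(\mu_a)\rangle$$
converges. Given $\varepsilon>0$, regularity provides a clopen set $U$ with $\nu(U)<\varepsilon^2$ and $\mu_s(\Omega\setminus U)<\varepsilon^2$. It depends only on the first $m$ coordinates, for some $m$. So for $t\in T_n$ with $n\ge m$, the set $[t]$ is contained in $U$ or disjoint from it.

Split $d_k=d_k'+d_k''$, where $d'_k$ collects the coordinates $tj$ with $t\in T_n$, $n<m$. The sequence $(d_k')$ converges. Indeed, on each of these finitely many levels, $x^k$ is bounded in $\ell^2(\ell^\infty)$ and converges coordinatewise, while $\lambda(\mu)-\lambda(\mu_a)$ belongs to $\ell^2(\ell^1)$.

For $d''_k$, we use (4.2) and then the Cauchy–Schwarz inequality, separately inside and outside $U$:
$$\begin{aligned}\tfrac13|d_k''|&\le\sum_{n\ge m}\sum_{t\in T_n}\beta_t^k\sqrt{\mu_s[t]}\\&\le\nu_k(U)^{1/2}\Big(\sum_n\theta^k_n\sum_{t\in T_n}\mu_s[t]\Big)^{1/2}+\mu_s(\Omega\setminus U)^{1/2}\sum_n\theta_n^k\\&\le\nu_k(U)^{1/2}+\varepsilon.\end{aligned}$$
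Since $U$ is clopen, $\nu_k(U)\to\nu(U)$. Hence $\limsup_k|d_k''|\le6\varepsilon$. As $\varepsilon$ is arbitrary, $(d_k)$ is a Cauchy sequence. $\square$

We now interpolate as in [6]. For $x\in F$ and $m\ge1$ let
$$[x]_m=\inf_{x'\in F}\big(2^{-m}\|x'\|_1+2^m\|x-x'\|_K\big),\qquad|x|=\Big(\sum_{m\ge1}[x]_m^2\Big)^{1/2}.$$
We have $2^{-m}\|x\|_K\le[x]_m\le\min(2^m\|x\|_K,\,2^{-m}\|x\|_1)$, and so
$$\tfrac12\|x\|_K\le|x|\le\|x\|_1.\tag{4.4}$$
Let $Z_0$ be the completion of $(F,|\cdot|)$. We identify elements of $Z_0^*$ with their coordinates. By (4.4), $K\subset2B_{Z_0^*}$. Since $K\cap F$ spans $F$, we also have $F\subset Z_0^*$. Let $W$ be the norm closure of $F$ in $Z_0^*$.

LEMMA 4.3

*(a) Every bounded sequence in $Z_0$ has a weakly Cauchy subsequence.*

*(b) The spaces $Z_0$ and $W$ are in metric duality.*

*(c) For $y\in W$ one has $\sup_nN_n(y)\le|y|$ and $N_n(y)\to0$.*

*Proof.* — (a) It is enough to consider $x^k\in F$ with $|x^k|<1$. For each $m$, the vector $x^k$ is within $2^{-m}$, for $\|\cdot\|_K$, of a vector of $\|\cdot\|_1$-norm at most $2^m$. Lemma 4.2 and a diagonal argument give a subsequence converging pointwise on $K$.

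By dominated convergence this subsequence is weakly Cauchy in $C(K)$, hence in $(F,\|\cdot\|_K)$, hence in each $(F,[\cdot]_m)$. Now $(F,|\cdot|)$ is the diagonal of the $\ell^2$-sum of the latter spaces. In an $\ell^2$-sum, a bounded sequence with weakly Cauchy coordinates is weakly Cauchy.

(b) For a finite subtree $S$, the projection $P_Sx=x1_S$ is a contraction for $\|\cdot\|_1$, and for $\|\cdot\|_K$ by Lemma 4.1(a). It is therefore a contraction for $|\cdot|$. If $x\in F$ is supported in $S$ and is normed by $k\in B_{Z_0^*}$, it is also normed by $P_S^*k\in B_W$. The assertion follows by density.

(c) The number $N_n(y)$ is the supremum of $\langle x,y\rangle$ over those $x\in F$ supported in $T_{n+1}$ with $\|x\|_1\le1$. So $N_n(y)\le|y|$ by (4.4). The convergence to $0$ holds on $F$ and passes to its closure. $\square$

PROPOSITION 4.4. — *There exist a separable space $Z$ in metric duality with $W$, a point $z_0\in Z$ and a continuous seminorm $p\in\Gamma_W(Z)$ such that:*

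*(a) every bounded sequence in $Z$ has a weakly Cauchy subsequence;*

*(b) $\partial_Wp(z)=\emptyset$ for all $z$ in a neighbourhood of $z_0$.*

*Proof.* — By Lemma 4.3, $Z_0$ embeds isometrically in $W^*$, and $\Phi\in W^*$. The unit vectors $e_j$ attached to the successors of $\emptyset$ belong to $K$. They are thus bounded in $W$ and tend to $0$ pointwise on $Z_0$. Since $\Phi(e_j)=w_\emptyset>0$, we get $\Phi\notin Z_0$.

Let $Z=Z_0\oplus\mathbb R\Phi$, with the norm of $W^*$, and let $z_0=\Phi$. Then $(Z,W)$ is in metric duality and (a) holds. Define
$$q(z)=\sup\{\langle z,\lambda\rangle:\lambda\in K\cap F\},\qquad p(z)=\max(q(z),q(-z)).$$
Both functions are continuous and belong to $\Gamma_W(Z)$. As $q(\Phi)>0=q(-\Phi)$, they coincide near $z_0$. It remains to show that $\partial_Wq(z)=\emptyset$ whenever $z=x+\tau\Phi$ with $x\in Z_0$ and $\tau>0$.

Suppose $y\in\partial_Wq(z)$. Then $y\le q$ on $Z$ and $\langle z,y\rangle=q(z)$. The inequality on $F$ implies $y\in K$, by separation in $\mathbb R^{T^+}$. Lemmas 4.3(c) and 4.1(b) give $\Phi(y)<\Psi(y)$.

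Let $(\lambda^m)$ be given by Lemma 4.1(c) for $y$. It is bounded in $W$ and converges coordinatewise, so $\langle x,\lambda^m\rangle\to\langle x,y\rangle$. Hence
$$q(z)\ge\lim_m\langle z,\lambda^m\rangle=\langle x,y\rangle+\tau\Psi(y)>\langle x,y\rangle+\tau\Phi(y)=q(z),$$
a contradiction. $\square$

## 5. Application to Norms and Duality Mappings

The obstruction in Proposition 4.4 is local. We spread it over the whole sphere with a series like the one in Read's norm [16], whose absolute values are replaced by copies of $p$.

THEOREM 5.1. — *There is a pair $(X,Y)$ of separable Banach spaces, in metric duality and without contact, such that $X$ does not contain $\ell^1$ and its norm is Gâteaux smooth.*

*Proof.* — With $Z,W,z_0,p$ as above, let $X=c_0(Z)$ and $Y=\ell^1(W)\subset\ell^1(Z^*)=X^*$. These spaces are separable, and in metric duality for the norm $|\cdot|_\infty$ of $X$. By Proposition 4.4(a) and a diagonal argument, every bounded sequence in $X$ has a weakly Cauchy subsequence. Thus $X$ does not contain $\ell^1$.

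Let $(\varphi_i)$ be a dense sequence in $B_Y$. For $x=(x_i)\in X$ set
$$L_ix=x_i+\langle x,\varphi_i\rangle z_0,\qquad\|x\|=|x|_\infty+\sum_{i\ge1}2^{-i}p(L_ix).$$
The operators $L_i:X\to Z$ are uniformly bounded and $L_i^*(W)\subset Y$. So $\|\cdot\|$ is an equivalent $\sigma(X,Y)$-l.s.c. norm, and the pair remains in metric duality.

Consider the set of sums
$$a+\sum_i2^{-i}L_i^*k_i,\qquad a\in B_{\ell^1(Z^*)},\quad k_i\in\partial p(0).\tag{5.1}$$
It is convex, and it is weak\* compact because the series converges uniformly. Its support function is $\|\cdot\|$. It is therefore the new dual unit ball.

Suppose that an element $y\in Y$ of this ball satisfies $\langle x,y\rangle=\|x\|$ for some $x\ne0$. Write $y$ in the form (5.1). Each term must attain its bound, so
$$\langle x,a\rangle=|x|_\infty,\qquad k_i\in\partial p(L_ix)\quad\text{for all }i.$$
The first equality gives $a_i=0$ whenever $|x_i|<|x|_\infty$, hence for all large $i$. Moreover
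$$(a_i+2^{-i}k_i)_{i\ge1}=y-\sum_i2^{-i}\langle z_0,k_i\rangle\varphi_i\in Y.$$
Consequently $k_i\in W$ for all large $i$.

On the other hand, $\tau_i=\langle x,\varphi_i\rangle\ge\frac12|x|_\infty$ for infinitely many $i$. For these indices, homogeneity gives $k_i\in\partial p(z_0+x_i/\tau_i)$, and $x_i/\tau_i\to0$. This contradicts Proposition 4.4(b).

So the pair is without contact, and Lemma 2.3 makes the norm Gâteaux smooth. $\square$

*Remark 1.* — For this space the duality mapping is single-valued and sends every nonzero vector outside $Y$. Thus [3, Corollary 3.6] can fail at every nonzero point if Fréchet differentiability is weakened to Gâteaux differentiability. Also, the smallest closed 1-norming subspace of $X^*$ provided by [12] lies in $Y$. It therefore contains no nonzero norm-attaining functional.

In the presence of $\ell^1$ a category argument is enough. A norm is *octahedral* if, for every finite-dimensional subspace $E$ and every $\varepsilon>0$, there is a unit vector $h$ with
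$$|x+th|\ge(1-\varepsilon)(|x|+|t|)\qquad(x\in E,\ t\in\mathbb R).$$
The usual norms of $\ell^1$, $L^1[0,1]$ and $C[0,1]$ are octahedral. Godefroy [11] proved that every Banach space containing $\ell^1$ has an equivalent octahedral norm.

THEOREM 5.2. — *Let $X$ be separable with an octahedral norm. There is a subspace $Y\subset X^*$, isometric to $\ell^1$, such that $(X,Y)$ is in metric duality and without contact.*

*Proof.* — Give $B_{X^*}$ the weak\* topology and let $I=\mathbb N\times(\mathbb N\cup\{0\})$. For a nonempty finite set $G\subset I$, signs $(s_i)_{i\in G}$ and $m\in\mathbb N$, consider the condition
$$\Big|\sum_{i\in G}s_iz_i\Big|>\operatorname{card}G-\frac1m.\tag{5.2}$$
It defines an open subset of the compact metrizable space $(B_{X^*})^I$.

This subset is dense, by the following standard argument. Given nonempty open sets $U_i\subset B_{X^*}$, $i\in G$, choose $a_i\in U_i$ and $\varepsilon>0$ with $|a_i|<1-\varepsilon$ and $\varepsilon\operatorname{card}G<1/m$. Choose a finite-dimensional $E$ such that every element of $B_{X^*}$ agreeing with $a_i$ on $E$ lies in $U_i$. Take $h$ as in the definition above. The functional equal to $a_i$ on $E$ and to $(1-\varepsilon)s_i$ at $h$ has norm at most $1$ on $E\oplus\mathbb Rh$. Its Hahn–Banach extension $z_i$ lies in $U_i$, and evaluation at $h$ gives (5.2).

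By Baire's theorem there is a family $(z_{n,j})$ satisfying all the conditions (5.2), and such that the sequence $(z_{n,0})_n$ and each of the sequences $(z_{n,j})_{j\ge1}$ are dense in $B_{X^*}$. For $|\alpha_i|\le1$, comparison with the signs of the $\alpha_i$ gives
$$\Big|\sum_{i\in G}\alpha_iz_i\Big|\ge\operatorname{card}G-\sum_{i\in G}(1-|\alpha_i|)=\sum_{i\in G}|\alpha_i|.$$
So the family is isometrically equivalent to the basis of $\ell^1$. The same is then true of
$$y_n=(1-2^{-n})z_{n,0}+2^{-n}\sum_{j\ge1}2^{-j}z_{n,j}.$$
Let $Y$ be the closed span of $(y_n)$. It is 1-norming, since $\limsup_n\langle x,y_n\rangle=|x|$ for all $x$.

Suppose $\sum_n\alpha_ny_n\ne0$ attains its norm at $x\in B_X$, and take $n$ with $\alpha_n\neq0$. Then $|\langle x,z_{n,j}\rangle|=1$ for all $j$. This is impossible, because $0$ is in the weak\* closure of $(z_{n,j})_{j\ge1}$. $\square$

COROLLARY 5.3. — *For a Banach space $X$ with an unconditional basis, the following assertions are equivalent:*

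*(a) $X$ does not contain $\ell^1$;*

*(b) for every equivalent norm and every $Y$ in metric duality with $X$, each $f\in\Gamma_Y(X)$ with $\partial_Yf\neq\emptyset$ which satisfies $(2_Y)$ is uniformly smooth;*

*(c) for every equivalent norm, each closed 1-norming subspace of $X^*$ contains a nonzero norm-attaining functional.*

*Proof.* — By James's theorem [13], a space with an unconditional basis which does not contain $\ell^1$ has a separable dual. It is therefore Asplund, and Corollary 3.3 gives (a) $\Rightarrow$ (b). Proposition 2.2 gives (b) $\Rightarrow$ (c). Godefroy's renorming and Theorem 5.2 give (c) $\Rightarrow$ (a). $\square$

## 6. Summary and Discussion

The table records the status of the implication $(2_Y)\Rightarrow(1)$ for functions $f\in\Gamma_Y(X)$ with $\partial_Yf\neq\emptyset$. Each failure occurs for $f=\frac12|\cdot|^2$ and $\eta(r)=r^2/2$.

| Space $X$ | Status of the implication | Source |
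|---|---|---|
| $X^*$ has C\*PCP (for instance, $X$ Asplund) | true for every equivalent norm and every $Y$ | Corollary 3.3 |
| a certain separable space not containing $\ell^1$ | false for some $Y$, with a Gâteaux smooth norm | Theorem 5.1 |
| separable, with an octahedral norm | false for some $Y$ isometric to $\ell^1$ | Theorem 5.2 |
| separable, containing $\ell^1$ | false for some $Y$ and some equivalent Gâteaux smooth norm | Theorem 5.2, Lemma 2.3, [11] |

For an arbitrary separable space, the assertions of Corollary 5.3 are thus related by
$$X^*\text{ has C}^*\text{PCP}\ \Longrightarrow\ \text{(b)}\ \Longrightarrow\ \text{(c)}\ \Longrightarrow\ \text{(a)}.$$
Theorem 5.1 shows that the last implication cannot be reversed. We have not determined whether either of the first two can be. Nor do we know whether there is a pair without contact in which neither space contains $\ell^1$.

## References

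[1] ACOSTA (M. D.), AIZPURU (A.), ARON (R. M.) and GARCÍA-PACHECO (F. J.). — *Functionals that do not attain their norm*, Bull. Belg. Math. Soc. Simon Stevin **14** (2007), pp. 407-418.

[2] ARGYROS (S.), ODELL (E.) and ROSENTHAL (H.). — *On certain convex subsets of $c_0$*, Lecture Notes in Mathematics **1332**, Springer (1988), pp. 80-111.

[3] AZÉ (D.) and PENOT (J.-P.). — *Uniformly convex and uniformly smooth convex functions*, Ann. Fac. Sci. Toulouse Math. (6) **4** (1995), pp. 705-730.

[4] BRØNDSTED (A.) and ROCKAFELLAR (R. T.). — *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), pp. 605-611.

[5] DANTAS (S.), FALCÓ (J.), JUNG (M.) and RODRÍGUEZ-VIDANES (D. L.). — *Linear structures in the set of non-norm-attaining operators on Banach spaces*, arXiv:2311.17426.

[6] DAVIS (W. J.), FIGIEL (T.), JOHNSON (W. B.) and PEŁCZYŃSKI (A.). — *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974), pp. 311-327.

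[7] DEVILLE (R.), GODEFROY (G.), HARE (D. E. G.) and ZIZLER (V.). — *Differentiability of convex functions and the convex point-of-continuity property in Banach spaces*, Israel J. Math. **59** (1987), pp. 245-255.

[8] FONF (V. P.). — *On supportless convex sets in incomplete normed spaces*, Proc. Amer. Math. Soc. **120** (1994), pp. 1173-1176.

[9] GHOUSSOUB (N.), MAUREY (B.) and SCHACHERMAYER (W.). — *A counterexample to a problem about points of continuity in Banach spaces*, Proc. Amer. Math. Soc. **99** (1987), pp. 278-282.

[10] GHOUSSOUB (N.), MAUREY (B.) and SCHACHERMAYER (W.). — *Geometrical implications of certain infinite-dimensional decompositions*, Trans. Amer. Math. Soc. **317** (1990), pp. 541-584.

[11] GODEFROY (G.). — *Metric characterization of first Baire class linear forms and octahedral norms*, Studia Math. **95** (1989), pp. 1-15.

[12] GODEFROY (G.) and KALTON (N. J.). — *The ball topology and its applications*, Contemp. Math. **85** (1989), pp. 195-237.

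[13] JAMES (R. C.). — *Bases and reflexivity of Banach spaces*, Ann. of Math. **52** (1950), pp. 518-527.

[14] KAKUTANI (S.). — *On equivalence of infinite product measures*, Ann. of Math. **49** (1948), pp. 214-224.

[15] PHELPS (R. R.). — *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics **1364**, Springer (1993).

[16] READ (C. J.). — *Banach spaces with no proximinal subspaces of codimension 2*, Israel J. Math. **223** (2018), pp. 493-504.

[17] WACHSMUTH (G.). — *A convex, finite and lower semicontinuous function with empty subdifferential*, arXiv:2409.18650.
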